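# Latin Hypercube Sampling Repeated in Rotated Coordinates

Claude

*Autonomous unpublished manuscript*

The rank procedure of Stein (1987) turns a random sample into a Latin hypercube sample in any chosen linear coordinates. This article asks what happens when it is applied to the same $N$ points many times, in different coordinates. The inputs are functions of a normal vector of fixed dimension, and the last application is in the original variables, so the result is still a Latin hypercube sample. For twice continuously differentiable integrands of moderate growth, and a fixed number of rotations drawn from a density, the estimator has a normal limit given the rotations. Its asymptotic variance is never larger than after a single application. With a growing number of uniform rotations and shortened steps, the rate itself improves. For polynomials, and for all entire functions of order less than 2, the mean absolute error is $O(N^{-1+\varepsilon})$ after at most $N^{\varepsilon}$ rotations, for any $\varepsilon>0$. The exponent $-1$ cannot be improved for these designs.

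KEY WORDS: Variance reduction; Rank procedure; Transformation of variables; Alternating projections; Sliced optimal transport.

## 1. INTRODUCTION

Consider estimating $Eh(\mathbf X)$ by an average of $N$ values of $h$, where $\mathbf X$ has $K$ components and $h$ is expensive to compute. Latin hypercube sampling (McKay, Beckman, and Conover 1979) removes the additive part of $h$ from the asymptotic variance and leaves the rest, so the error is still of order $N^{-1/2}$ unless $h$ is additive (Stein 1987; Owen 1992).

What counts as additive depends on the coordinates. In his study of a printer actuator, Stein (1987, sec. 6) replaced two of six normal inputs by fitted linear combinations and stratified the new variables by ranking. Two of his four estimates improved greatly and the other two became slightly worse. He left open when a transformation can be trusted to help.

But the rank procedure accepts any set of points, including its own output, and it never evaluates $h$. We therefore need not choose among transformations. We can stratify in one system of coordinates, then in another, and so on. Does each step undo the previous ones, or do the gains accumulate? If they accumulate, how far can the error fall?

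I show that for smooth $h$ the gains accumulate. To first order, each step applies a projection to $h$. After enough randomly rotated steps of suitable length, a polynomial or an entire function of order less than 2 is integrated with error nearly $1/N$. This is the order that a Latin hypercube sample attains for the additive function $x_1^2$.

The iteration is not new. It is the iterative distribution transfer of Pitié, Kokaram, and Dahyot (2007), related to the Gaussianization of Chen and Gopinath (2000), and Li and Moosmüller (2023) studied it with shortened steps. Paulin et al. (2020) used a version of it to generate integration points in a ball and gave numerical evidence of large gains. The existing theory concerns convergence of continuous distributions to the target (Cozzi and Santambrogio 2025; Thurin, Boyer, and Nadjahi 2026) and critical points of the associated loss (Vauthier, Mérigot, and Korba 2025). I know of no earlier proof that the resulting points beat the Monte Carlo rate. For one application of the rank procedure, central limit theorems were given by Packham and Schmidt (2010) and Aistleitner, Hofer, and Tichy (2012).

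Two ideas here have parallels elsewhere. Alternating projections explain the variance reduction from repeatedly reweighting a sample (Liu, Mehta, Pal, and Harchaoui 2024). Points that are stationary for a kernel discrepancy integrate better than that discrepancy suggests (Chen, Karvonen, Kanagawa, Briol, and Oates 2026). Errors near $1/N$ are also available by other means, for other and in some respects wider classes of integrands (Owen 2006; Dwivedi and Mackey 2024). The point of this article is that rotating and ranking are enough.

Section 2 defines the procedure. In Section 3, I give an expansion of the estimator that remains valid as the number of steps grows, and I deduce its limiting distribution. Section 4 gives rates of convergence, and Section 5 returns to the choice of a transformation.

## 2. REPEATING THE RANK PROCEDURE

Fix $K\ge2$, and let $\mathbf X$ have the standard normal distribution $\gamma$ on $\mathbb R^K$. Write $\Phi$ and $\phi$ for the univariate normal distribution function and density. Let $A$ be an invertible matrix with rows $v_1,\dots,v_K$ of unit length, and let $w_1,\dots,w_K$ be the columns of $A^{-1}$. The inputs to the simulation are $F_k^{-1}(\Phi(v_k\cdot\mathbf X))$. This describes any inputs with a nonsingular normal copula, and $A=I$ gives independent inputs. I regard the output $h$ as a function of $\mathbf X$.

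Define scores $s_i=\Phi^{-1}((i-\frac12)/N)$. Given points $y_1,\dots,y_N$ and a unit vector $\theta$, let $\pi_j$ be the rank of $\theta\cdot y_j$, with ties broken by index, and put

$$d_j(\theta)=s_{\pi_j}-\theta\cdot y_j .$$

A *frame* is an orthonormal basis $Q=(q_1,\dots,q_K)$. A *pass* in the frame $Q$, with step $0<\eta\le1$, is the move

$$y_j\ \longmapsto\ y_j+\eta\sum_{k=1}^K d_j(q_k)\,q_k. \tag{1}$$

When $\eta=1$, this is the rank procedure in the coordinates $q_k\cdot\mathbf x$, with each value placed at the median of its stratum. A pass takes $O(KN(K+\log N))$ operations.

Start from an iid sample $\mathbf X_1,\dots,\mathbf X_N$ from $\gamma$, and make passes in frames $Q_1,\dots,Q_T$. Denote the points after $t$ passes by $\mathbf X_j^t$. Finish with Stein's procedure in the original variables. That is, let $\pi_{jk}$ be the rank of $v_k\cdot\mathbf X^T_j$, and define $\mathbf Z_j$ by

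$$v_k\cdot\mathbf Z_j=\Phi^{-1}\big((\pi_{jk}-1+\xi_{jk})/N\big), \tag{2}$$

where the $\xi_{jk}$ are iid uniform on $[0,1]$. The initial sample, the sequence of frames, and the $\xi_{jk}$ are mutually independent. The estimator is

$$\bar h=N^{-1}\sum_{j=1}^N h(\mathbf Z_j).$$

Every input has exactly one value in each of its $N$ strata. For $T=0$ we recover Stein's method, and for $T=0$ and $A=I$ we have ordinary Latin hypercube sampling. In general $\bar h$ is not exactly unbiased; the error bounds below include the bias. I call the frames *uniform* if they are independent and each has the Haar distribution.

## 3. THE ASYMPTOTIC DISTRIBUTION

Let $\|\cdot\|$ be the norm of $L^2(\gamma)$, and let $f_{[m]}$ be the component of degree $m$ in the Hermite expansion of $f$. The best additive fit to $f-Ef$ in the frame $Q$ is

$$P_Qf=\sum_{k=1}^K\{E(f\mid q_k\cdot\mathbf X)-Ef\}.$$

This is an orthogonal projection, so $\Pi_t=I-\eta P_{Q_t}$ has norm at most 1.

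The last step has its own operator. For a polynomial $f$, put $P_*f(\mathbf x)=\sum_k\psi_k(v_k\cdot\mathbf x)$, where $\psi_k(v_k\cdot\mathbf X)$ has mean 0 and

$$\psi_k'(s)=E(w_k\cdot\nabla f\mid v_k\cdot\mathbf X=s).$$

Both $P_Q$ and $P_*$ preserve Hermite degree, and $P_*$ extends to a bounded operator on $L^2(\gamma)$ (App. A). Define

$$r=h-Eh-P_*h,\qquad r_T=\Pi_1\Pi_2\cdots\Pi_T\,r. \tag{3}$$

If $A=I$, then $r$ is Stein's residual from the best additive fit.

Call $h$ *regular* if it is twice continuously differentiable and its second derivatives are $O(e^{\varepsilon|\mathbf x|^2})$ for every $\varepsilon>0$. The error in the gradient from truncating its Hermite expansion at degree $n$ is

$$e_n=\Big(\sum_{m>n}m\|h_{[m]}\|^2\Big)^{1/2}.$$

For regular $h$ we have $e_n=O(n^{-1/2})$, because $\sum m(m-1)\|h_{[m]}\|^2$ is the sum of the squared norms of the second derivatives.

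**Theorem 1.** Let $h$ be regular and the frames uniform. For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$, $h$, and $A$, such that for all $N\ge16$, $T\ge0$, $0<\eta\le1$, and $n\ge1$,

$$E\Big|\bar h-Eh-N^{-1}\sum_{j=1}^N r_T(\mathbf X_j)\Big|\le(1+\eta T)^3(1+\eta^2)^T\Big\{C^nN^{-1+\varepsilon}+Ce_n\Big(\frac{\log\log N}{N}\Big)^{1/2}\Big\}. \tag{4}$$

The proof is in Appendixes A–C. The estimator thus behaves like an average of $r_T$ over the original iid sample. If step (2) is omitted and $h$ is averaged over the $\mathbf X_j^T$, the same proof gives (4) with $h-Eh$ in place of $r$.

**Corollary 1.** Let $h$ be regular, and fix $T$ and $\eta$. Suppose that $(Q_1,\dots,Q_T)$ has a fixed density with respect to the uniform distribution. Then, jointly with the frames,

$$N^{1/2}(\bar h-Eh)\xrightarrow{\mathscr L}\|r_T\|\,G,$$

where $G$ is standard normal and independent of the frames. Moreover, $\|r_T\|\le\|r\|$ for every choice of frames.

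Since $\|r\|^2$ is the asymptotic variance for $T=0$, preliminary passes cannot increase the asymptotic variance. The density may be concentrated as closely as we like around frames of our own choosing.

## 4. RATES OF CONVERGENCE

Uniform frames require no knowledge of $h$, yet they shrink every Hermite component of $r$. Put $\lambda_1=1$ and

$$\lambda_m=\prod_{i=2}^m\frac{i}{K+2i-2}\ \ge\ K^{1-m}.$$

**Theorem 2.** If $Eh^2<\infty$ and the frames are uniform, then

$$E\|r_T\|^2\le\sum_{m\ge1}\{1-\eta(2-\eta)\lambda_m\}^T\|r_{[m]}\|^2 .$$

The linear term in (4) therefore decays as $\eta T$ grows. The remainder grows only polynomially in $T$ if $\eta^2T$ is bounded. Both conditions are met by $\eta=T^{-1/2}$.

**Theorem 3.** Let the frames be uniform and let $N\to\infty$. In parts (a)–(c), take $\eta=T^{-1/2}$.

(a) If $h$ is regular, $T\to\infty$, and $T=O((\log N)^{1/8})$, then $E|\bar h-Eh|=o(N^{-1/2})$.

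(b) If $h$ is regular and $\|h_{[m]}\|=O(q^m)$ for some $q<1$, then there are $a,c>0$ such that $T=\lceil N^a\rceil$ gives $E|\bar h-Eh|=O(N^{-1/2-c})$.

(c) Suppose that $h$ extends to an entire function on $\mathbb C^K$ that is $O(e^{\varepsilon|z|^2})$ for every $\varepsilon>0$. Then, for every $a>0$, $T=\lceil N^a\rceil$ gives

$$E|\bar h-Eh|=O(N^{-1+2a}).$$

If $h$ is a polynomial, then $T=\lceil(\log N)^3\rceil$ gives $O(N^{-1+\varepsilon})$ for every $\varepsilon>0$.

(d) If $h$ is a polynomial of degree $n\ge1$, $\eta=1$, and $T=\lfloor\frac13\log N\rfloor$, then $E|\bar h-Eh|=O(N^{-1/2-c})$ with $c=K^{1-n}/6$.

(e) If $h(\mathbf x)=(v_1\cdot\mathbf x)^2$, then $\liminf N\,E|\bar h-Eh|>0$ for every choice of $T$ and $\eta$.

Part (c) is the main result, and part (e) shows that its exponent is sharp. The class in (c) contains every entire function of order less than 2. Examples are sums of lognormal variables, bounded band-limited functions, and the value at a fixed time of the solution of a linear differential system whose coefficients are affine in $\mathbf X$. One design serves for all of them. Part (d) shows that Stein's procedure beats the Monte Carlo rate for polynomials even when its steps are not shortened.

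The difficulty in the proof is that a pass moves a typical point by about $N^{-1/2}$, while adjacent ranks are about $1/N$ apart. Each pass thus changes most of the ranks used by the next one, and the points soon have a complicated joint distribution. The proof makes no attempt to describe it. Appendix C shows that *any* perturbation of a normal sample of mean square size about $1/N$ leaves its weighted Fourier coefficients, averaged over frequency, of size about $N^{-1/2}$. Appendix B shows that the nonlinear effect of sorting in a fresh random direction is quadratic in these coefficients, and hence of size about $1/N$.

## 5. APPLICATION TO THE CHOICE OF A TRANSFORMATION

Take independent inputs and full steps, so $A=I$ and $\eta=1$. A single transformation can stratify only $K$ linear combinations, which is why two inputs had to be dropped in the actuator example. Repetition removes this limit.

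**Corollary 2.** Let $h$ be regular, and let $b_1,\dots,b_M$ be any unit vectors. Let $\sigma^2$ be the infimum of the mean squared error in approximating $h$ by a sum of square integrable univariate functions of $x_1,\dots,x_K,b_1\cdot\mathbf x,\dots,b_M\cdot\mathbf x$. For every $\varepsilon>0$, there are a $T$ and a nonempty open set of frame sequences on which $\|r_T\|^2\le\sigma^2+\varepsilon$.

To see this, cycle through a frame containing $b_1$, ..., a frame containing $b_M$, and the original frame, with (2) supplying the last member of the last cycle. Powers of a product of finitely many orthogonal projections converge strongly to the projection on the intersection of their ranges (Halperin 1962). Hence $\|r_T\|^2$ converges to a limit no larger than $\sigma^2$. Since $P_Qf$ is continuous in $Q$, the bound persists under small perturbations of the frames, and Corollary 1 applies to frames drawn from a density on that neighborhood.

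If no directions are known, uniform frames can be used. For a quadratic $h$, the residual is a quadratic form with trace 0, and every $\Pi_t$ preserves this property. The proof of Theorem 2 then gives equality:

$$E\|r_T\|^2=\{K/(K+2)\}^T\|r\|^2 .$$

With six inputs, every eight passes divide the expected asymptotic variance by about 10, with no additional evaluation of $h$.

## 6. CONCLUSIONS

For smooth functions of a normal vector, the gains from stratifying in different coordinates can be collected in one Latin hypercube sample. A fixed number of preliminary passes, in frames drawn from a density, cannot increase the asymptotic variance. A growing number of shortened uniform passes reduces the mean absolute error to $N^{-1+\varepsilon}$ for entire integrands of order less than 2.

These results have limits. The dimension is fixed, and I have not tracked how the constants depend on it. Discontinuous integrands, including the two indicators in the actuator example, are not covered. I have not shown that full steps attain the rate in Theorem 3(c), or that this rate holds for every infinitely differentiable integrand.

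## APPENDIX A: PROOFS OF THE THEOREMS

Put $L=\log N$ and $\rho=4(KL)^{1/2}$, and write $\mu(f)=\int f\,d\mu$. We may assume that $N$ is large, since the terms on the left of (4) have bounded second moments [see the argument for (A.5)].

Write $a\prec b$ if, for every $\varepsilon>0$, there is a $C$ depending only on $\varepsilon,K,A,h$ such that $|a|\le C^nN^\varepsilon b$. When $a$ is a function of $\mathbf x$, a further factor $e^{\varepsilon|\mathbf x|^2}$ is allowed on the right. For $|\mathbf x|=O(\rho)$, that factor can be absorbed in $N^\varepsilon$. Fixed powers of $L$ and $n$ are $\prec1$.

Let $\mathcal P$ be the set of polynomials of degree at most $n$ and norm at most 1. Mehler's formula and the Cauchy–Schwarz inequality give

$$f(\mathbf x)^2\le q^{-n}(1-q^2)^{-K/2}e^{q|\mathbf x|^2}\qquad(f\in\mathcal P,\ 0<q<1).$$

Differentiation multiplies the norm by at most $n^{1/2}$. Hence

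$$f\text{ and its derivatives of any fixed order are }\prec1,\text{ uniformly in }f\in\mathcal P. \tag{A.1}$$

The spaces of Hermite degree $m$ are rotation invariant, so conditioning on $\theta\cdot\mathbf X$ preserves degree. If $f=f_{[m]}$, then $w_k\cdot\nabla f$ has degree $m-1$ and norm at most $m^{1/2}|w_k|\|f\|$. Conditioning does not increase the norm, and taking the centered antiderivative divides it by $m^{1/2}$. Thus $P_*$ preserves degree and has norm at most $\sum|w_k|$.

The distribution function $F_s$ of the scores satisfies

$$|\Phi(s)-F_s(s)|\le\min\{(2N)^{-1},\Phi(-|s|)\}. \tag{A.2}$$

Also $|s_i|\le(2L)^{1/2}$, so convexity gives $|\mathbf X_j^t|\le\max(|\mathbf X_j|,\rho)$. Appendix C defines a rotation invariant event $\Omega$, depending only on the initial sample, on which all $|\mathbf X_j|\le\rho$. Its complement has probability $O(N^{-7})$.

For a set of points $y=(y_1,\dots,y_N)$, define

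$$\Delta(y,\theta)^2=N^{-1}\sum_jd_j(\theta)^2,\qquad\delta(y)^2=N^{-1}\sum_j|y_j-\mathbf X_j|^2 .$$

**Lemma 1.** For uniform frames and an independent uniform direction $\theta$,

$$E\Delta(\mathbf X^t,\theta)^2\le C(1+\eta^2)^t\,\frac{\log L}{N},\qquad E\delta(\mathbf X^t)^2\le C\eta^2t^2(1+\eta^2)^t\,\frac{\log L}{N}.$$

*Proof.* The expected squared $W_2$ distance between a univariate standard normal distribution and its empirical distribution is at most $CN^{-1}\log\log N$ (Bobkov and Ledoux 2019, cor. 6.14). Within each stratum, the mean square about the median is at most twice the variance. So the squared $W_2$ distance from the scores to the normal distribution is at most twice that from any other $N$ equally weighted points. This proves the case $t=0$.

The next step is the descent inequality of Li and Moosmüller (2023), for finitely many points. Give point sets the root mean square norm, and let $d_Q(y)$ be the displacement in (1) for $\eta=1$. Then $y+d_Q(y)$ is a nearest point set to $y$ whose $K$ coordinates in the frame $Q$ are permutations of the scores. Put $J(y)=E|d_Q(y)|^2=KE\Delta(y,\theta)^2$. For independent uniform $Q$ and $Q'$,

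$$EJ(y+\eta d_Q(y))\le E|d_{Q'}(y)-\eta d_Q(y)|^2=(1+\eta^2)J(y)-2\eta|Ed_Q(y)|^2 .$$

This gives the first bound. The second follows by adding the displacements and using Minkowski's inequality. ∎

For a polynomial $f$, let $p$ satisfy $p(0)=0$ and $p'(s)=E(f\mid\theta\cdot\mathbf X=s)$. If $\mu$ is the empirical distribution of $y$, put

$$V(f)=N^{-1}\sum_jf(y_j)d_j(\theta)+\int p(\theta\cdot\mathbf x)\,d(\mu-\gamma),\qquad U(y,\theta)=\sup_{f\in\mathcal P}|V(f)| .$$

**Proposition 1.** Let $y$ be any random point set with all $|y_j|\le\rho$ on $\Omega$. Let $\theta$ be uniform and independent of $y$ and the initial sample jointly. Then

$$E\,1_\Omega U(y,\theta)\prec N^{-1}+E\delta(y)^2 .$$

This is proved in Appendix B.

*Proof of Theorem 1.* Let $\Lambda=(1+\eta T)^3(1+\eta^2)^T$. Let $\mu_t$ be the empirical distribution of $\mathbf X^t$, and put $\nu_t=\mu_t-\gamma$. For $f\in\mathcal P$, apply Taylor's formula to (1). Since $E(q_k\cdot\nabla f\mid q_k\cdot\mathbf X=s)$ is the derivative of $E(f\mid q_k\cdot\mathbf X=s)$, on $\Omega$ we have

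$$\sup_{f\in\mathcal P}|\nu_t(f)-\nu_{t-1}(\Pi_tf)|\prec\sum_k\{\eta\,U(\mathbf X^{t-1},q_k)+\eta^2\Delta(\mathbf X^{t-1},q_k)^2\}, \tag{A.3}$$

where the $q_k$ are the vectors of $Q_t$.

Let $\mathbf X_j^*=\mathbf X_j^T+\sum_kd_j(v_k)w_k$, which is (2) with every $\xi_{jk}=\frac12$. Define $\mu_*$ and $\nu_*$ accordingly. Then $|\mathbf X_j^*|=O(\rho)$, and in the same way

$$\sup_{f\in\mathcal P}|\nu_*(f)-\nu_T(f-P_*f)|\prec\sum_k\{U(\mathbf X^T,v_k)+\Delta(\mathbf X^T,v_k)^2\}.$$

The joint distribution of $(\mathbf X^0,\mathbf X^T)$ is rotation invariant, and $U$ and $\Delta$ are unchanged when the points and the direction are rotated together. So in taking expectations on $\Omega$, each $v_k$ can be replaced by an independent uniform direction. Each $\Pi_t$ maps $\mathcal P$ into itself. Iterating (A.3) and applying Lemma 1 and Proposition 1, we obtain

$$E\,1_\Omega\sup_{f\in\mathcal P}\big|\nu_*(f)-\nu_0(\Pi_1\cdots\Pi_T(f-P_*f))\big|\prec\Lambda/N. \tag{A.4}$$

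Now write $h=f+u$, where $f=\sum_{m\le n}h_{[m]}$. The part $f$ is covered by (A.4). For $u$, Taylor's formula at $\mathbf X_j$ shows that on $\Omega$

$$|\mu_*(u)-\mu_0(u)|\le\mu_0(|\nabla u|^2)^{1/2}\,\delta(\mathbf X^*)+B\,\delta(\mathbf X^*)^2,$$

where $B\prec1$ bounds the second derivatives of $u$ on a ball of radius $O(\rho)$. We have $E\mu_0(|\nabla u|^2)=e_n^2$. Lemma 1 and rotation invariance give $E\delta(\mathbf X^*)^2\le C\Lambda N^{-1}\log L$. Furthermore, $\nu_0(u)$ and $\nu_0(\Pi_1\cdots\Pi_T(u-P_*u))$ have root mean square at most $Ce_nN^{-1/2}$, because the frames are independent of the initial sample. Hence $E\,1_\Omega|\nu_*(h)-\nu_0(r_T)|$ is bounded by the right side of (4).

It remains to restore the $\xi_{jk}$ and remove $1_\Omega$. By (A.2),

$$E\,N^{-1}\sum_j|v_k\cdot(\mathbf Z_j-\mathbf X_j^*)|=\int|\Phi-F_s|=O(\rho/N).$$

Except on an event of probability $O(N^{-7})$, all $|v_k\cdot\mathbf Z_j|\le\rho$, and then $\nabla h\prec1$ between $\mathbf Z_j$ and $\mathbf X_j^*$. Also $E\bar h^2$ is bounded, because $h^2\le C\sum_k\exp\{(v_k\cdot\mathbf x)^2/4\}$ and every margin is stratified. Since $\mu_*(h)\prec1$, the Cauchy–Schwarz inequality on the exceptional event gives

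$$E|\bar h-\mu_*(h)|\prec N^{-1}. \tag{A.5}$$

Finally, $E\nu_0(r_T)^2\le\|r\|^2/N$, so the complement of $\Omega$ contributes $O(N^{-7/2})$ to the left side of (4). ∎

*Proof of Corollary 1.* With $n=\lfloor L^{1/2}\rfloor$, the right side of (4) is $o(N^{-1/2})$. Thus $N^{1/2}\{\bar h-Eh-\nu_0(r_T)\}\to0$ in probability for uniform frames. This convergence is preserved when the distribution of the frames is multiplied by a fixed density. Given the frames, $\nu_0(r_T)$ is an average of iid variables with mean 0 and variance $\|r_T\|^2$, so the ordinary central limit theorem applies. The inequality holds because each $\Pi_t$ is a contraction. ∎

*Proof of Theorem 2.* Let $f=f_{[m]}$, and let $B$ be its homogeneous part of degree $m$. The function $E(f\mid\theta\cdot\mathbf X=s)$ has Hermite degree $m$ and leading coefficient $B(\theta)$, so its squared norm is $m!\,B(\theta)^2$. Since $B_{[m]}=f$,

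$$E\|P_Qf\|^2=Km!\,\frac{\|B\|^2}{E|\mathbf X|^{2m}}\ge\frac{Km!\,\|f\|^2}{K(K+2)\cdots(K+2m-2)}=\lambda_m\|f\|^2 .$$

Equality holds if $B$ is harmonic, for then $B=f$. Now use $\|\Pi_tf\|^2=\|f\|^2-\eta(2-\eta)\|P_{Q_t}f\|^2$ for $t=T,\dots,1$. At each stage $Q_t$ is independent of the function to which $\Pi_t$ is applied. Summing over $m$ completes the proof. ∎

*Proof of Theorem 3.* By Theorem 2, for every $n'\ge1$,

$$E|\nu_0(r_T)|\le CN^{-1/2}\{\exp(-\tfrac12\eta TK^{1-n'})+e_{n'}\}. \tag{A.6}$$

If $\eta=T^{-1/2}$, then $\Lambda\le8eT^{3/2}$.

(a) Take $n=\lfloor L^{1/2}\rfloor$ in (4), and let $n'\to\infty$ slowly in (A.6).

(b) Take $\varepsilon=\frac18$ and $n=\lceil bL\rceil$, with $b>0$ so small that $C^n=O(N^{1/8})$. Then $e_n=O(N^{-c_1})$ for some $c_1>0$. Choose $a>0$ with $3a/2<\min(\frac14,c_1)$, and take $n'=\lfloor aL/(4\log K)\rfloor$. Both (4) and (A.6) are then $O(N^{-1/2-c})$ for some $c>0$.

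(c) Cauchy's estimates show that $h$ is regular. Its normalized Hermite coefficient with multi-index $\alpha$, $|\alpha|=m$, is $E\partial^\alpha h(\mathbf X)/(\alpha!)^{1/2}$. For $\varepsilon\le\frac18$, Cauchy's estimate on a polydisc of radius $(m/\varepsilon K)^{1/2}$ bounds this coefficient by $C_\varepsilon(e^4\varepsilon K)^{m/2}$. Hence $\|h_{[m]}\|^{1/m}\to0$. The least $n\ge1$ with $e_n\le1/N$ is therefore $o(L)$, so $C^n$ and $K^n$ are $N^{o(1)}$. Use this $n$ in (4), with $\varepsilon=a/4$, and take $n'=n$ in (A.6). For a polynomial, let $n$ and $n'$ be fixed and at least its degree, so that $e_n=e_{n'}=0$.

(d) Here $e_n=0$ and $\Lambda=O(L^3N^{(\log2)/3})$, so the right side of (4) is $O(N^{-3/4})$ for small $\varepsilon$. With $n'=n$, the bound (A.6) is $O(N^{-1/2-c})$, and $c\le\frac16$.

(e) Whatever the passes, $N\bar h$ is a sum of independent terms, one from each stratum, and $E\bar h=Eh$. Let $Y$ be the value of $v_1\cdot\mathbf Z_j$ in the top stratum, and let $Y'$ be an independent copy. By Jensen's inequality,

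$$N\,E|\bar h-Eh|\ge E|Y^2-EY^2|\ge\tfrac12E|Y^2-Y'^2| .$$

The variable $Y^2-\Phi^{-1}(1-1/N)^2$ converges in distribution to an exponential variable with mean 2. Fatou's lemma gives the result. ∎

## APPENDIX B: THE EFFECT OF ONE SORT

I now prove Proposition 1. All bounds on random quantities are made on $\Omega$. Since $V$ is linear and the polynomials of degree at most $n$ have an orthonormal basis with at most $(n+1)^K$ members, it is enough to treat one fixed $f\in\mathcal P$.

**Points that have moved far.** At most $M=\lfloor N\rho^2\delta^2\rfloor$ points have $|y_j-\mathbf X_j|>1/\rho$. Return these to $\mathbf X_j$. Every other rank changes by at most $M$, so the scores assigned to the other points change in total by at most

$$\sum_i\big(s_{\min(i+M,N)}-s_{\max(i-M,1)}\big)\le2M(s_N-s_1).$$

By (A.1), $V(f)$ changes by an amount $\prec M/N\prec\delta^2$. We may therefore assume that $|y_j-\mathbf X_j|\le1/\rho$ for all $j$.

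Put $t_j=\theta\cdot y_j$, $z_j=s_{\pi_j}$, $d_j=z_j-t_j$, and $\nu=\mu-\gamma$. Because $\Delta$ is the distance from $(t_j)$ to the set of permutations of the scores, $\Delta(y,\theta)\le\Delta(\mathbf X^0,\theta)+\delta$. Lemma 1 gives $E\Delta^2\prec N^{-1}+E\delta^2$, so errors of size $\Delta^2+N^{-1}$ are acceptable.

**The part of $f$ that depends only on $\theta\cdot\mathbf x$.** Write $f(\mathbf x)=p'(\theta\cdot\mathbf x)+g(\theta,\mathbf x)$, so that $E(g\mid\theta\cdot\mathbf X)=0$. Taylor's formula gives

$$N^{-1}\sum_j\{p'(t_j)d_j-p(z_j)+p(t_j)\}\prec\Delta^2 .$$

By (A.2), $N^{-1}\sum p(z_j)-\int p\,d\Phi=\int p'(\Phi-F_s)\prec N^{-1}$. Thus, up to an acceptable error, $V(f)$ equals

$$G=N^{-1}\sum_jg(\theta,y_j)\,d_j .$$

**Localization.** Take a smooth partition of unity $\chi_m(s)=\chi(\rho s-m)$, $m\in\mathbb Z$, with $\chi\ge0$ supported in $[-1,1]$. Put $c_m=m/\rho$ and $\tau_m=\phi(c_m)$. Only indices with $|c_m|\le\rho+1$ matter. For these, $\phi/\tau_m$ lies between positive absolute constants within distance $4/\rho$ of $c_m$. Call $m$ *central* if

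$$\tau_m\ge\tau_*=C_0\rho^3(\Delta^2+N^{-1}),$$

where $C_0$ is a large absolute constant.

If $m$ is central and $|t_j-c_m|\le1/\rho$, then $|d_j|\le2/\rho$. For suppose that $d_j>2/\rho$. Every $i$ with $z_i\in[t_j+1/\rho,\,t_j+2/\rho]$ has $t_i\le t_j$, and hence $d_i\ge1/\rho$. There are at least $cN\tau_m/\rho-1$ such indices, for an absolute $c>0$. So $\Delta^2\ge\rho^{-2}(c\tau_m/\rho-N^{-1})$, which contradicts centrality. The case $d_j<-2/\rho$ is symmetric. It follows that for these points

$$d_j=\{\Phi(z_j)-\Phi(t_j)\}/\phi(t_j)+O(\rho d_j^2).$$

If $|t_j-c_m|\le1/\rho$ for a noncentral $m$, then either $|d_j|>1/\rho$ or $\phi(z_j)\le C\tau_*$. The first happens for a fraction at most $\rho^2\Delta^2$ of the points. The second happens for a fraction $O(\tau_*)$, because $\Phi(-s)\le C\phi(s)$ for $s\ge0$. Each point has $g\,d_j\prec1$, so these terms are acceptable.

Up to an acceptable error, $G$ is therefore the sum over central $m$ of

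$$G_m=N^{-1}\sum_j\chi_m(t_j)\,g(\theta,y_j)\,\frac{\Phi(z_j)-\Phi(t_j)}{\phi(t_j)} .$$

A central index has $\tau_m\ge1/N$, and only $O(L)$ indices satisfy this nonrandom condition. It suffices to bound $E\,1_\Omega|G_m|$ uniformly over them. Fix one, and write $\tau=\tau_m$. Assume $m\le0$; for $m>0$, use upper tails in place of lower tails.

**A bilinear form.** Let $H(u)$ and $H_0(u)$ be the averages of $1_{[0,\infty)}$ and $1_{[0,1]}$ over $[u-1/N,\,u+1/N]$. Since $\Phi(z_j)$ lies between $\mu\{\theta\cdot\mathbf x<t_j\}$ and $\mu\{\theta\cdot\mathbf x\le t_j\}$, when $\chi_m(t_j)\ne0$ we have

$$\Phi(z_j)-\Phi(t_j)=\int H(t_j-\theta\cdot\mathbf x)\,d\nu+O\big(\mu\{|\theta\cdot\mathbf x-t_j|\le1/N\}+\tau/N\big). \tag{B.1}$$

Let $\beta(s)=\beta_0(\rho s-m)$, where $\beta_0$ is smooth, lies between 0 and 1, equals 1 on $[-2,2]$, and vanishes outside $[-3,3]$. Put $\omega(s)=(1-\beta(s))1\{s<c_m\}$, which is also smooth. For $|t-c_m|\le1/\rho$,

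$$H(t-s)=H_0(t-s)\beta(s)+\omega(s).$$

With $s=\theta\cdot\mathbf x$, define

$$a_1=\tau^{1/2}\chi_m(s)\,g(\theta,\mathbf x)/\phi(s),\qquad a_2=\tau^{-1/2}\beta(s),\qquad a_3=\tau^{-1/2}\omega(s),$$

and let $S_l(\lambda)=\int a_l(\theta,\mathbf x)e^{i\lambda\theta\cdot\mathbf x}\,d\nu$.

The $\gamma$-integral of $a_1$ times any bounded function of $\theta\cdot\mathbf x$ is 0. So the average over $j$ in $G_m$ may be taken against $\nu$ instead of $\mu$, and the integral in (B.1) contributes

$$\frac1{2\pi}\int\hat H_0(\lambda)S_1(\lambda)\overline{S_2(\lambda)}\,d\lambda+S_1(0)S_3(0).$$

Here $|\hat H_0|\le C\kappa$, where $\kappa(\lambda)=(1+|\lambda|)^{-1}(1+|\lambda|/N)^{-1}$.

The error term in (B.1) contributes an amount

$$\prec N^{-1}+\iint a_2(\theta,\mathbf x)\,a_2(\theta,\mathbf x')\,1\{|\theta\cdot(\mathbf x-\mathbf x')|\le1/N\}\,d\mu\,d\mu .$$

Bound the indicator of $|u|\le1/N$ by $2(1-N|u|/2)_+$, whose Fourier transform is nonnegative and at most $C\min(\kappa,N^{-1})$. Writing $\mu=\nu+\gamma$ and using Plancherel's identity for the part from $\gamma$, the double integral is at most

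$$C\int\kappa|S_2|^2\,d\lambda+CN^{-1}\int\tau^{-1}\beta^2\phi^2\,ds\ \le\ C\int\kappa|S_2|^2\,d\lambda+CN^{-1}.$$

Altogether,

$$G_m\prec N^{-1}+\sum_{l=1}^3\Big\{|S_l(0)|^2+\int\kappa|S_l|^2\,d\lambda\Big\}. \tag{B.2}$$

**Averaging over the direction.** Put $W(\mathbf x)=\min(e^{|\mathbf x|^2/4},N^{1/2})$. On the support of each $a_l$ we have $|\mathbf x|\ge|c_m|-3/\rho$, so $\tau^{-1/2}\le CW(\mathbf x)$. Also

$$g(\theta,\mathbf x)=f(\mathbf x)-Ef\big(\mathbf X+(\theta\cdot\mathbf x-\theta\cdot\mathbf X)\theta\big).$$

By (A.1), each $a_l$ and its derivatives of any fixed order in $(\theta,\mathbf x)$ are therefore $\prec W$.

Let $\mathcal D$ be the Laplacian on the unit sphere, and put $b_{\theta'}(\mathbf x)=(1-\mathcal D)^Ka_l(\theta',\mathbf x)$. Sobolev's inequality on the sphere, applied in the first argument of $a_l$ only, gives

$$|S_l(\lambda)|^2\le C\int|F_{\theta'}(\lambda\theta)|^2\,d\theta',\qquad F_{\theta'}(\zeta)=\int b_{\theta'}(\mathbf x)e^{i\zeta\cdot\mathbf x}\,d\nu .$$

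Each $b_{\theta'}$ is nonrandom and satisfies the hypothesis of Lemma 2 in Appendix C, uniformly in $\theta'$ and $m$. Part (i) of that lemma handles $|\lambda|\le1$, including $\lambda=0$.

For $R=2,4,8,\dots$, consider $R/2\le|\lambda|\le R$. The image of $d\lambda$ times the uniform distribution of $\theta$ under $\zeta=\lambda\theta$ has density $C|\zeta|^{1-K}$ on the corresponding shell. This is at most $CR$ times the $N(0,R^2I)$ density. Since $\theta$ is independent of $F_{\theta'}$ and $\Omega$, part (ii) of the lemma applies, and

$$\sum_RR\,\kappa(R)\log^2(2R)=O(L^3).$$

Hence the expectation on $\Omega$ of the right side of (B.2) is $\prec N^{-1}+E\delta^2$. ∎

## APPENDIX C: A STABILITY PROPERTY OF NORMAL SAMPLES

Put $W_j=W(\mathbf X_j)$. Splitting the integral at $|\mathbf x|^2=2L$ shows that $\gamma(W^2)=O(L^{K/2})$. Let $\Omega$ be the event on which the following hold:

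1. $|\mathbf X_j|\le\rho$ for all $j$.
2. $N^{-1}\sum W_j^2\le2\gamma(W^2)+7L$.
3. For every $i$, every closed ball $B$ centered at $\mathbf X_i$ contains at most $2L\{1+N\gamma(B)\}$ sample points.

Each condition fails with probability $O(N^{-7})$. For the first, use the normal tail bound in each coordinate. For the second, $0\le W_j^2/N\le1$ gives $E\exp(\sum W_j^2/N)\le\exp\{2\gamma(W^2)\}$.

For the third, condition on $\mathbf X_i$. The $\gamma$-measures of the balls centered at $\mathbf X_i$ with radii $|\mathbf X_j-\mathbf X_i|$, $j\ne i$, are iid uniform on $[0,1]$. Divide $[0,1]$ into $N$ equal intervals. The probability that, for some $i$, some interval contains more than $L$ of these values is at most $N^2/(\lfloor L\rfloor+1)!$. Otherwise the third condition holds.

**Lemma 2.** Let $b$ be a nonrandom, continuously differentiable function with $|b|+|\nabla b|\prec W$. Let $y$ be any random point set with all $|y_j-\mathbf X_j|\le1/\rho$ on $\Omega$. Let $\mu$ be its empirical distribution, and put $F(\zeta)=\int b\,e^{i\zeta\cdot\mathbf x}\,d(\mu-\gamma)$.

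(i) For fixed $\zeta$, $\ E\,1_\Omega|F(\zeta)|^2\prec(1+|\zeta|^2)(N^{-1}+E\delta^2)$.

(ii) For an independent $\zeta\sim N(0,R^2I)$ with $R\ge1$, $\ E\,1_\Omega|F(\zeta)|^2\prec\log^2(2R)\,(N^{-1}+E\delta^2)$.

*Proof.* Write

$$F(\zeta)=\int b\,e^{i\zeta\cdot\mathbf x}\,d(\mu_0-\gamma)+N^{-1}\sum_ju_j,\qquad u_j=b(y_j)e^{i\zeta\cdot y_j}-b(\mathbf X_j)e^{i\zeta\cdot\mathbf X_j}.$$

The first term has mean square at most $\gamma(b^2)/N$. Splitting the integral at $|\mathbf x|=\rho$ shows that $\gamma(b^2)\prec1$.

Put $D_j=|y_j-\mathbf X_j|$. On $\Omega$, $W$ changes by a bounded factor along the segment from $\mathbf X_j$ to $y_j$, so $u_j\prec W_j(1+|\zeta|)D_j$. The Cauchy–Schwarz inequality and condition 2 give (i), and also (ii) for $R\le\rho$.

Suppose that $R>\rho$. Divide the indices into classes labeled by $\ell=1/R,\,2/R,\,4/R,\dots$. The first class has $D_j\le\ell$, and the others have $\ell/2<D_j\le\ell$. A nonempty class has $\ell\le2/\rho$, so there are $O(\log2R)$ of them. Fix a class and put $\alpha_j=D_j/\ell\le1$. For $i$ and $j$ in this class, I claim that

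$$E_\zeta\,u_i\bar u_j\prec W_i\alpha_i\,W_j\alpha_j\exp\{-|\mathbf X_i-\mathbf X_j|^2/8\ell^2\}. \tag{C.1}$$

The left side is the mixed difference of

$$b(\mathbf x)\,b(\mathbf x')\exp\{-R^2|\mathbf x-\mathbf x'|^2/2\}$$

over $\mathbf x\in\{\mathbf X_i,y_i\}$ and $\mathbf x'\in\{\mathbf X_j,y_j\}$. Along the two segments,

$$|\mathbf x-\mathbf x'|^2\ge\tfrac12|\mathbf X_i-\mathbf X_j|^2-4\ell^2 .$$

In the first class $\ell=1/R$, and the mixed second derivative is $\prec W_iW_j\ell^{-2}\exp\{-|\mathbf x-\mathbf x'|^2/4\ell^2\}$. Integrating it over the segments gives (C.1). In the other classes $\alpha_i,\alpha_j>\frac12$ and $R\ge1/\ell$, so it is enough to bound the four terms separately.

Apply condition 3 to the level sets of the exponential in (C.1). Since $\ell|\mathbf X_i|\le2$,

$$\sum_je^{-|\mathbf X_i-\mathbf X_j|^2/8\ell^2}\le2L\Big\{1+N\int e^{-|\mathbf X_i-\mathbf x|^2/8\ell^2}d\gamma\Big\}\le CL\big(1+N\ell^Ke^{-|\mathbf X_i|^2/2}\big).$$

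Now use $2W_i\alpha_iW_j\alpha_j\le W_i^2\alpha_i^2+W_j^2\alpha_j^2$ and $W_i^2\le e^{|\mathbf X_i|^2/2}$. With sums restricted to the class,

$$E_\zeta\Big|N^{-1}\sum_ju_j\Big|^2\prec N^{-2}\sum_iW_i^2+\ell^{K-2}N^{-1}\sum_iD_i^2\prec N^{-1}+\delta^2,$$

because $K\ge2$ and $\ell\le1$. Adding the classes by Minkowski's inequality proves (ii). ∎
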